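# On the Computability of the Number of Observation Nodes in Recurrent Neural Networks with ReLU Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how closely an algorithm with unlimited running time can approach the minimum number $m^\star$ of observation nodes of an $n$-node recurrent ReLU network with rational parameters. Sun, Ching, and Akutsu showed that the Kalman rank test applies when states, weights, and biases are nonnegative, and that $m^\star\ge n/2$ when states are real-valued. We first consider nonnegative states and biases, with unrestricted indegree. If exactly one weight is negative, we give an algorithm that achieves observability with at most $(n+m^\star)/2+1$ nodes, and we prove that no algorithm improves this guarantee by more than an additive constant. If two weights are negative, no algorithm distinguishes $m^\star\le4$ from $m^\star\ge n-c$, where $c$ is an absolute constant. For real-valued states and every fixed indegree $K\ge2$, no algorithm distinguishes $m^\star=\lceil n/2\rceil$ from $m^\star\ge n-c_K$, where $c_K$ depends only on $K$. Hence the approximation factor two, obtained by observing every node, is optimal. The impossibility results hold for each fixed, sufficiently large $n$.

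## 1 Introduction

A set of nodes makes a dynamical network observable if the values recorded at these nodes over a finite horizon determine the initial state. Since measurements are costly, one wants this set to be as small as possible. For a linear network, a smallest set can be found by applying the Kalman rank test to every subset, so the only difficulty is running time [1].

Sun, Ching, and Akutsu [2] studied the minimum number $m^\star$ of observation nodes in recurrent ReLU networks. For nonnegative states, weights, and biases, they showed that the rank test remains valid. For real-valued states, they proved $m^\star\ge n/2$ and attained this bound with indegree $K=n/2$. With Azuma, they also gave a graph-based selection procedure for injective activation functions [3], a class that excludes ReLU. These results suggest two questions. How much of the rank test survives when a few weights are negative? Can the interval $n/2\le m^\star\le n$ be narrowed by inspecting the weights of the given network?

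Observability through a prescribed output map is undecidable for general piecewise affine and hybrid systems [4, 5], and the required horizon is not bounded by the dimension [6]. Global stability is undecidable for saturated linear systems [7] and for linear systems under ReLU-network feedback [8]. Recent undecidability results cover reachability in iterated narrow ReLU networks [9] and stationarity of ReLU Hawkes processes [10]. None of these results determines how well $m^\star$ can be approximated, because an undecidable output map may become observable after one more node is measured. To our knowledge, no such threshold was known for ReLU networks.

Our results are as follows. Parameters are rational, $c$ is an absolute constant, and $c_K$ depends only on $K$.

- **(i)** For nonnegative states and biases and exactly one negative weight, an algorithm selects at most $(n+m^\star)/2+1$ observation nodes (Theorem 1). For all fixed $m\ge1$ and $n>m+2c$, no algorithm distinguishes $m^\star=m$ from $m^\star\ge(n+m)/2-c$ (Theorem 2). With two negative weights and large $n$, no algorithm distinguishes $m^\star\le4$ from $m^\star\ge n-c$ (Theorem 3). Indegrees are unrestricted in these three theorems.

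  An optimal selection leaves $n-m^\star$ nodes unobserved. Up to additive constants, an algorithm can therefore guarantee all of this saving with no negative weight, exactly half with one, and no positive fraction with two.

- **(ii)** For real-valued states, every fixed indegree $K\ge2$, and large $n$, no algorithm distinguishes networks attaining the lower bound of [2] from networks with $m^\star\ge n-c_K$ (Theorem 4).

Several tools come from earlier work. We start from Hooper's theorem [11] and convert it into a piecewise affine system in the manner of [7], using the Cantor coding of stacks [12]. Folding a network into one neuron with delays is also a known idea [13, 14]. Here the folding must work without a prepared initial state. The algorithm in (i) uses an eigenvector argument of the kind introduced for linear loops in [15]. The construction in (ii) uses the pairs of opposite ReLU nodes of [2].

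Section 2 states the problem. Section 3 constructs the scalar recurrence behind all the impossibility results. Section 4 proves Theorems 1–4, and Section 5 concludes. Table 1 lists the notation.

**Table 1: Notation**

| Notation | Definition |
|---|---|
| $\llbracket a,b\rrbracket$ | The integers from $a$ to $b$ |
| $[z]_+$ | $\max(z,0)$, applied componentwise |
| $\sigma(z)$ | $\min([z]_+,1)=[1-[1-z]_+]_+$, applied componentwise |
| $\lambda_i$ | $1/(i+1)$, for $i\ge1$ |
| $\delta f$ | The difference between the values of $f$ on two trajectories |

## 2 Problem Formulation

A ReLU network $\Sigma$ with $n$ nodes is a system
$$\mathbf x(t+1)=[A\mathbf x(t)+\mathbf b]_+,\qquad A\in\mathbb Q^{n\times n},\quad \mathbf b\in\mathbb Q^n .$$
It is *positive* if its state domain is $\mathbb R^n_{\ge0}$ and *general* if its state domain is $\mathbb R^n$. A set $O$ of nodes is an *observation set* if, for some finite $N$, the values $x_i(t)$ with $i\in O$ and $t\in\llbracket0,N\rrbracket$ determine $\mathbf x(0)$ throughout the domain. The smallest size of an observation set is $m^\star=m^\star(\Sigma)$.

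Let $\mathcal P_\nu$ be the class of positive networks in which $\mathbf b\ge0$ and $A$ has exactly $\nu$ negative entries. Let $\mathcal G_K$ be the class of general networks in which each row of $A$ has exactly $K$ nonzero entries. By [2, Proposition 5], the rank test computes $m^\star$ on $\mathcal P_0$. By [2, Theorem 3], every general network satisfies
$$m^\star\ge\lceil n/2\rceil. \tag{1}$$

A *selection algorithm* for a class halts on each of its networks and returns an observation set. Two mutually exclusive properties are *inseparable* in a class if no algorithm, given a network of the class with one of the properties, always halts and tells which one holds.

**Remark 1.** Suppose that $m^\star\le m$ and $m^\star\ge m'$ are inseparable, where $m<m'$. Then every selection algorithm returns at least $m'$ nodes on some network with $m^\star\le m$. Likewise, every computable lower bound on $m^\star$ is at most $m$ on some network with $m^\star\ge m'$.

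We use two classical facts. A Turing machine is *immortal* if it runs forever from some configuration, where the state and the entire infinite tape are arbitrary. Otherwise it is *mortal*.

**Fact 1** (Hooper [11]). It is undecidable whether a given Turing machine is immortal.

**Fact 2** (a consequence of Rolle's theorem). Let $\rho_i>0$ be distinct, and let $p_i$ be nonzero real polynomials. A nonempty finite sum $\sum_i p_i(t)\rho_i^t$ has fewer than $\sum_i(1+\deg p_i)$ real zeros.

## 3 A Single ReLU Node with Memory

In this section, we encode immortality in the activity of one ReLU recurrence of fixed order. We begin with an intermediate model.

A *program* has registers $\xi_1,\dots,\xi_r\in[0,1]$. One round performs the instructions
$$\xi_i\leftarrow\sigma\Big(\theta_i+\sum_j\omega_{ij}\xi_j\Big),\qquad i=1,\dots,r,$$
in this order, with rational coefficients. An *execution* is a sequence of consecutive rounds indexed by $\mathbb Z$.

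**Lemma 1.** *There is a constant $r$ such that, from any Turing machine $M$, one can compute a program with $r$ registers with the following properties. If $M$ is immortal, some execution has $\xi_r=0$ throughout. If $M$ is mortal, every execution has $\xi_r=1$ from some round on.*

*Proof.* **Step 1: a fixed stack machine.** Represent a configuration of $M$ by two infinite binary stacks. The first holds the left half of the tape. The second holds the state, followed by the rest of the tape. States and symbols are named by blocks of $\ell$ bits. We allow several names for one object, so that every pair of stacks represents a configuration. A step of $M$ either halts or replaces prefixes of lengths $\ell$ and $2\ell$ according to a finite table.

This table look-up can be performed by one finite-control machine $U$, independent of $M$, with additional work stacks. In its start state, $U$ overwrites one work stack with a self-delimiting code of $\ell$ and the table, followed by zeros, and fills the other work stacks with zeros. In every other state, it pushes a bit, pops a bit and branches on it, or halts. From the start state, it halts if $M$ does. Otherwise, it performs one step of $M$ and returns to the start state within $T\ge2$ steps, where $T$ is computable from $M$.

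**Step 2: a partial affine map.** Use one coordinate in $[0,1]$ for each stack, one for the control state, and one for a timer. Control states are represented by distinct rational numbers, and the string $s_1s_2\cdots$ by $\sum_i2s_i3^{-i}$. The operations are as follows.

- Pushing $s$ is $z\mapsto(z+2s)/3$ on $[0,1]$.
- Popping $s$ is $z\mapsto3z-2s$ on $[2s/3,(2s+1)/3]$.
- Overwriting assigns a rational constant.
- The timer is set to $1$ in the start state. In every other nonhalting state, it must lie in $[1/T,1]$ and is decreased by $1/T$.

We obtain a partial self-map $g$ of a unit cube. Its domain is a union of disjoint closed boxes $D_l$, on each of which it equals an affine map $g_l$. The dimension and the number of boxes do not depend on $M$.

If $M$ is immortal, $g$ has an infinite orbit. Conversely, associate with any $z\in[0,1]$ the string obtained by popping for as long as possible and then, if this stops, appending zeros. All stack operations act correctly on these strings, so an infinite orbit of $g$ gives an infinite run of $U$. The timer forces this run to reach the start state, after which it simulates $M$. Hence $M$ is immortal.

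**Step 3: the program.** Let $\rho_l(\mathbf v)=\sigma(\operatorname{dist}_1(\mathbf v,D_l))$, where $\operatorname{dist}_1$ is the $\ell_1$-distance. Compute $\Lambda$ such that, for each $l$, $\Lambda\rho_l\ge1$ on all the other boxes. Put
$$G(\mathbf v)=\sigma\Big(\sum_l\sigma\big(\sigma(g_l(\mathbf v))-\Lambda\rho_l(\mathbf v)\mathbf 1\big)\Big),\qquad h(\mathbf v)=\min_l\rho_l(\mathbf v).$$
Then $G$ extends $g$, and $h$ vanishes exactly on the domain of $g$.

Within $[0,1]$, the distance from $z$ to $[a,b]$ is $\sigma(a-z)+\sigma(z-b)$, and $\min(a,b)=\sigma(a-\sigma(a-b))$. Thus a fixed number of instructions compute $G(\mathbf v)$ and $h=h(\mathbf v)$ in auxiliary registers, copy $G(\mathbf v)$ into $\mathbf v$, and finally perform $\xi_r\leftarrow\sigma(2\xi_r+h)$.

If $M$ is immortal, $\xi_r=0$ along some forward sequence of rounds. A limit of its shifts is the required execution. If $M$ is mortal, every execution has $h>0$ in some round. From then on, $\xi_r$ is positive and at least doubles until it reaches $1$, where it stays. ∎

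Next, consider the recurrence and the window sums
$$x_k=\Big[1-\sum_{j=1}^{P+2}a_jx_{k-j}\Big]_+,\qquad S_k:=x_{k+1}+\dots+x_{k+P}. \tag{2}$$
A *solution* is a sequence indexed by $\mathbb Z$ that satisfies the recurrence. If all $a_j\ge0$, its terms lie in $[0,1]$.

**Proposition 1.** *There is a constant $P$ such that, from any Turing machine $M$, one can compute nonnegative rationals $a_1,\dots,a_{P-1}$ with $a_{P-1}>0$ for which the following statements hold. Here $a_P=a_{P+1}=0$, and $a_{P+2}\ge0$ is arbitrary.*

1. *If $M$ is immortal, some solution has $S_k\ge5$ for all $k$.*
2. *If $M$ is mortal, no solution has $S_k\ge4$ for all $k$.*

*Proof.* **Step 1: inhibitory units.** We rewrite the program of Lemma 1 using $d=3r+6$ units, updated in cyclic order by
$$y_i\leftarrow\Big[1-\sum_lW_{il}y_l\Big]_+,\qquad W_{il}\ge0,\quad W_{ii}=0. \tag{3}$$
The first unit is $\kappa\leftarrow1$. For each register $i$ in turn, we then use three units:
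$$\eta_i\leftarrow\Big[\varepsilon\Big(1-\theta_i+\sum_j[-\omega_{ij}]_+\Big)-\sum_j[\omega_{ij}]_+\zeta_j-\sum_j[-\omega_{ij}]_+\bar\zeta_j\Big]_+,$$
$$\zeta_i\leftarrow[\varepsilon-\eta_i]_+,\qquad \bar\zeta_i\leftarrow[\varepsilon-\zeta_i]_+ .$$
Choose a rational $\varepsilon>0$ so small that the absolute values of these $3r$ biases sum to at most $1$. Writing each bias $\beta$ as $1-(1-\beta)\kappa$ gives the form (3). Next come four *beacons*, each updated to $[1-\zeta_r/\varepsilon]_+$. The last unit is a *guard*. It reads every other unit with $W$-entry $1$, and no unit reads it.

In a run indexed by $\mathbb Z$, each update of $\bar\zeta_i$ gives $\bar\zeta_i=\varepsilon-\zeta_i$. Hence the values $\xi_i=\zeta_i/\varepsilon$ form an execution of the program, and every execution arises in this way. The $3r$ register units have total value at most $1$, each beacon equals $1-\xi_r$, and the guard equals $0$. We obtain two conclusions.

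- If $M$ is immortal, some run has five units constantly equal to $1$.
- If $M$ is mortal, every run eventually has total value at most $2$.

If $W$ is replaced by $W^{\mathsf T}$, with any cyclic update order, the guard equals $1$ and forces every other unit to $0$. The total value is then $1$.

**Step 2: frames.** Let $p_i=7^i$ for $i\in\llbracket1,d\rrbracket$, let $P=7^{d+1}$, and let $\Phi=\{p_1,\dots,p_d\}\subset\mathbb Z/P\mathbb Z$. For integers $n_i$,
$$\sum_in_ip_i\equiv0\pmod P\ \text{ and }\ \sum_i|n_i|\le6\quad\Longrightarrow\quad\text{all }n_i=0. \tag{4}$$
Indeed, the sum has absolute value less than $P$, so it is zero. Its first nonzero coefficient would then be divisible by $7$.

Call the sets $\tau+\Phi$ and $\tau-\Phi$ *frames*. By (4), two frames with different translations or different signs share at most two residues. Call a set of residues a *clique* if all its differences belong to $\Phi-\Phi$.

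Every clique lies in a frame. To see this, translate the clique so that it contains $0$, and write each of its other elements as $p_i-p_j$ with $i\ne j$. If two of them, $p_i-p_j$ and $p_k-p_l$, had $i\ne k$ and $j\ne l$, their difference would have four uncancelled terms. By (4), it could not belong to $\Phi-\Phi$. Any two of the index pairs therefore agree in a coordinate. Consequently, they all have the same first coordinate or all have the same second coordinate, which proves the claim.

**Step 3: folding.** For $j\in\llbracket1,P-1\rrbracket$, define
$$a_j=\begin{cases}W_{il},& j\equiv p_i-p_l\pmod P,\\ P,& j\bmod P\notin\Phi-\Phi.\end{cases}$$
This is unambiguous by (4), and $a_{P-1}=P$. The lag $P+2$ joins no two positions of a frame, because it is not divisible by $7$.

For a sequence supported on $\tau+\Phi$, the equations (2) at the positions of this frame are exactly the updates (3), with unit $i$ placed at residue $\tau+p_i$. For a sequence supported on $\tau-\Phi$, they are the updates for $W^{\mathsf T}$ in reverse order.

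Suppose that $M$ is immortal. Place the run with five constant units on $\Phi$, and put zeros elsewhere. Then $S_k\ge5$ for all $k$. A residue outside $\Phi$ cannot form a clique with these five residues. At such a position, the sum in (2) therefore contains a term $P\cdot1$, and the recurrence gives $0$, as required.

Now suppose that a solution has $S_k\ge4$ for all $k$. Call $k$ *large* if $x_k\ge1/P$. Every window of $P$ consecutive indices contains at least four large indices, since the others contribute less than $1$ in total. If $x_k>0$ and $k-j$ is large, where $1\le j<P$, then $a_j<P$. Hence $j\bmod P\in\Phi-\Phi$.

The large indices of a window thus form a clique and lie in a unique frame. Consecutive windows share at least three large indices, so this frame is the same for all windows. Any $k$ with $x_k>0$ forms a clique with the large indices of the window ending at $k$. The whole solution is therefore supported on one frame.

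By Step 1, a frame $\tau-\Phi$ gives window sums equal to $1$. If $M$ is mortal, a frame $\tau+\Phi$ eventually gives window sums at most $2$. Hence $M$ is immortal. ∎

**Remark 2.** If $M$ is mortal, compactness gives an integer $R$ with the following property. Every sequence of $R$ numbers in $[0,1]$ that satisfies (2) wherever all terms are defined contains $P$ consecutive terms with sum less than $4$.

## 4 Recurrent Neural Networks with ReLU Functions

We treat the classes $\mathcal P_1$, $\mathcal P_2$, and $\mathcal G_K$ in turn. For positive networks, we omit $[\cdot]_+$ from updates whose coefficients are all nonnegative.

### 4.1 Positive ReLU Networks with One Negative Weight

The following network, with $n=2J+1$, shows where the fraction one half comes from:
$$u(t+1)=\Big[1-2u(t)+\sum_{i=1}^J\alpha_i(t)\Big]_+,$$
$$\alpha_i(t+1)=\lambda_i\beta_i(t),\qquad \beta_i(t+1)=\lambda_i\alpha_i(t),\qquad i\in\llbracket1,J\rrbracket. \tag{5}$$
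Without the ReLU, it would be observable from $u$. With the ReLU, start from $u(0)=1$, one value $\alpha_i(0)\in[0,1]$, and zeros elsewhere. Then $u$ follows $1,0,1,0,\dots$ for every such $\alpha_i(0)$, because the signal arrives only when it is clipped. Each of the $J$ cycles therefore needs an observation node.

We first show that an algorithm need never lose more than this half. The following lemma lets it test whether clipping can persist for arbitrarily long.

**Lemma 2.** *Let $E$ be a rational $p\times p$ matrix, and let $\ell_1,\dots,\ell_k$ be rational linear forms. Call an index $i$ free if, for every $T$, some $\mathbf x\in\mathbb R^p$ satisfies*
$$\ell_i(E^t\mathbf x)>0\quad\text{and}\quad \ell_j(E^t\mathbf x)\ge0\ \text{ for all }j,\qquad t\in\llbracket0,T\rrbracket .$$
*The set of free indices is computable.*

*Proof.* Maintain a set $I$, initially $\llbracket1,k\rrbracket$, such that all indices outside $I$ are free. Using Tarski's decision procedure for the real field, test whether there are $\lambda>0$ and $\mathbf v$ such that
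$$\ell_i(E^t\mathbf v)=\lambda^t\ell_i(\mathbf v)\ge0\quad(i\in I,\ t\in\llbracket0,p\rrbracket),\qquad \ell_{i_0}(\mathbf v)>0\ \text{ for some }i_0\in I .$$
By the Cayley–Hamilton theorem, applied to the vector $(E-\lambda)\mathbf v$, these equalities then hold for all $t\ge0$.

If the test succeeds, $i_0$ is free. Indeed, for a given $T$, add to $\mathbf v$ a large multiple of the sum of witnesses for the indices outside $I$. Remove $i_0$ from $I$ and repeat.

If the test fails, no index in $I$ is free. To prove this, consider the finite-dimensional space
$$Y=\big\{(\ell_i(E^t\mathbf x))_{i\in I,\,t\ge0}:\ \mathbf x\in\operatorname{im}E^p\big\}.$$
The time shift is invertible on $Y$, since $E$ maps $\operatorname{im}E^p$ onto itself. If an index in $I$ were free, then for every $T$ some unit vector of $Y$ would be nonnegative up to time $T$. Passing to a limit, the cone of nonnegative sequences in $Y$ would be nonzero.

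This cone is closed, pointed, and shift-invariant. Brouwer's theorem, applied to the normalized shift on a compact convex base of the cone, gives an eigenvector in the cone with a positive eigenvalue. The test would then succeed. ∎

**Theorem 1.** *There is a selection algorithm for $\mathcal P_1$ that returns at most $\frac{n+m^\star}{2}+1$ nodes.*

*Proof.* Let $u$ be the node that receives the negative weight, and let $\mathbf z$ collect the other nodes. The network has the form
$$\mathbf z(t+1)=B\mathbf z(t)+\mathbf g\,u(t)+\mathbf b',\qquad u(t+1)=[s(t)]_+,\qquad s=\mathbf w^{\mathsf T}\mathbf z+w_0u+b_0 .$$
For a set $O$ of nodes other than $u$, define the $B$-invariant subspaces
$$U(O)=\{\Delta:(B^t\Delta)_i=0\text{ for all }i\in O,\ t\ge0\},$$
$$U'(O)=\{\Delta\in U(O):\mathbf w^{\mathsf T}B^t\Delta=0\text{ for all }t\ge0\}.$$
If two trajectories agree on $O\cup\{u\}$ up to a time $N\ge n$, then $\delta\mathbf z(t)=B^t\Delta$ for $t\le N$, with $\Delta\in U(O)$. Let $O^\star$ be a smallest observation set.

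Call the network *silenceable* if, for every $T$, some trajectory with $u(0)=0$ has $s(t)<0$ on $\llbracket0,T\rrbracket$. To decide this property, apply Lemma 2 to the map $(\mathbf z,\tau)\mapsto(B\mathbf z+\tau\mathbf b',\tau)$ and the forms $z_j$, $\tau$, and $-\mathbf w^{\mathsf T}\mathbf z-b_0\tau$. Witnesses can be added and rescaled, so the network is silenceable exactly when the last two forms are free.

**Case 1: the network is silenceable.** Find a smallest $O$ with $U(O)=\{0\}$, and return the observation set $O\cup\{u\}$.

Let $N$ be a horizon for $O^\star$. With $u(0)=0$, the vectors $\mathbf z(0)\ge0$ for which $s<0$ on $\llbracket0,N\rrbracket$ form a nonempty, relatively open subset of the orthant. This subset has an interior point, and all its trajectories have $u=0$ up to time $N$. A small displacement of that point along $U(O^\star\setminus\{u\})$ changes no output up to time $N$, so this subspace is zero. Thus we return at most $m^\star+1\le(n+m^\star)/2+1$ nodes.

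**Case 2: the network is not silenceable.** Let $T$ be a value for which the defining condition fails. Find a smallest $O_0$ with $U'(O_0)=\{0\}$. Two initial states with the same $u$ and with $\delta\mathbf z\in U'(O^\star\setminus\{u\})$ have the same outputs on $O^\star$ forever. This subspace is therefore zero, and $|O_0|\le m^\star$.

Every complex eigenspace of $B$ on $U(O_0)$ is one-dimensional. Otherwise it would contain an eigenvector annihilated by $\mathbf w^{\mathsf T}$, whose real and imaginary parts would lie in $U'(O_0)$. Mark the following eigenvalues of $B$ on $U(O_0)$:

- zero, if it occurs;
- one member of each nonreal conjugate pair;
- all positive eigenvalues or all negative eigenvalues, whichever are fewer.

The number of marked eigenvalues is at most $(\dim U(O_0)+1)/2\le(n-|O_0|)/2$. For each of them, add to $O_0$ a node at which its eigenvector is nonzero. This requires only arithmetic with algebraic numbers. Call the resulting set $O$, and return $O\cup\{u\}$. Its size is at most $(n+|O_0|)/2+1\le(n+m^\star)/2+1$.

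It remains to prove observability. By construction, the eigenvalues of $B$ on $U(O)$ are real, nonzero, and of one sign. Suppose that two distinct trajectories agree on $O\cup\{u\}$ up to time $N=n(T+2)$. Then $\delta s(t)=\mathbf w^{\mathsf T}B^t\Delta$ for $t\le N$, where $0\ne\Delta\in U(O)$. The right-hand side is not identically zero, since $U'(O)=\{0\}$. By Fact 2, it vanishes at fewer than $n$ times. Hence $\delta s\ne0$ at $T+2$ consecutive times before $N$.

At each of these times $t$, two different values of $s(t)$ give the same $u(t+1)$. Both values are therefore nonpositive, their average is negative, and $u(t+1)=0$. Over the last $T+1$ of these times, the average of the two trajectories is itself a trajectory, with $u=0$ and $s<0$. This contradicts the choice of $T$. ∎

We next show that this guarantee is optimal up to an additive constant.

**Theorem 2.** *There is a constant $c$ such that, for all fixed $m\ge1$ and $n>m+2c$, the properties*
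$$m^\star=m\qquad\text{and}\qquad m^\star\ge\frac{n+m}{2}-c$$
*are inseparable among the $n$-node networks in $\mathcal P_1$.*

*Proof.* Given $M$, take $a_1,\dots,a_{P+1}$ from Proposition 1. Let $L=2P+3$, and put
$$h_{2j-1}=a_j\quad(1\le j\le P+1),\qquad h_{2j}=\tfrac14\quad(1\le j\le P),\qquad h_{2P+2}=-\tfrac18 .$$
Choose an integer $\mu>2L+\sum_{j<L}|h_j|$, and set $h_L=a_{P+2}=\mu^L$. The network consists of $J$ cycles $(\alpha_i,\beta_i)$ as in (5) and the following $L+1$ nodes, where $d_0=u$:
$$\begin{aligned}
u(t+1)&=\Big[1-q(t)+\sum_{j=1}^{L-1}(\mu^j-h_j)d_j(t)+\sum_{i=1}^J\alpha_i(t)\Big]_+,\\
d_j(t+1)&=d_{j-1}(t),\qquad j\in\llbracket1,L-1\rrbracket,\\
q(t+1)&=\sum_{j=1}^{L}\mu^jd_{j-1}(t).
\end{aligned}$$
The weight from $q$ to $u$ is its only negative parameter.

Write $u(-j)=d_j(0)$ and $e(t)=\sum_i\alpha_i(t-1)$. Then
$$q(t)=\sum_{j=1}^L\mu^ju(t-j)\qquad(t\ge1), \tag{6}$$
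$$u(t)=[\varphi(t)]_+,\qquad \varphi(t)=1+e(t)-\sum_{j=1}^Lh_ju(t-1-j)\qquad(t\ge2). \tag{7}$$
Moreover, $e(t)=\sum_i\lambda_i^{t-1}\alpha_i(0)$ for odd $t$, and $e(t)=\sum_i\lambda_i^{t-1}\beta_i(0)$ for even $t$. In particular, $0\le e(t+2)\le e(t)/4$.

**Case 1: $M$ is immortal.** Take a solution with all $S_k\ge5$, and put $u(2k)=x_k$ and $u(2k+1)=0$ for $k\in\mathbb Z$. Initialize the $d_j$ accordingly, and define $q(0)$ by (6), so that (7) also applies at $t=1$. Set all cycle variables to zero except one value $\alpha_i(0)\in[0,1/8]$.

At even times, $e(t)=0$, and (7) is the recurrence (2). At odd times,
$$\varphi(t)\le1+\tfrac18-\tfrac54+\tfrac18=0 .$$
The network therefore produces the prescribed sequence $u$ for every such $\alpha_i(0)$. Changing $\alpha_i(0)$ affects only the $i$-th cycle. Every observation set must thus meet all $J$ cycles.

**Case 2: $M$ is mortal.** We show that $\{q\}$ is an observation set. Suppose instead that, for arbitrarily large $N$, two distinct initial states give $\delta q=0$ on $\llbracket0,N\rrbracket$.

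*Step 1: the two trajectories have the same $u$.* Put $\pi(t)=\mu^{-t}\delta u(t)$. By (6), $\sum_{j=1}^L\pi(t-j)=0$ for $t\in\llbracket1,N\rrbracket$. Thus, on $\llbracket1-L,N-1\rrbracket$, the sequence $\pi$ has period $L$ and zero sum over a period.

Let $\Pi=\max|\pi|$ on this interval, and suppose that $\Pi>0$. Each period then contains a value at least $\Pi/L$ and a value at most $-\Pi/L$. For $t\in\llbracket2,N-1\rrbracket$,
$$\Big|\sum_jh_j\,\delta u(t-1-j)\Big|\le\Pi\mu^{t-1}\sum_j|h_j|\mu^{-j}\le2\Pi\mu^{t-1}<\frac{\Pi\mu^t}{L}.$$
Whenever $\delta u(t)\ne0$, the difference $\delta\varphi(t)$ has the same sign and at least the same absolute value. By (7), $\delta e(t)$ therefore has the sign of $\pi(t)$ whenever $|\pi(t)|\ge\Pi/L$.

Since $L$ is odd, the even times in any block of $2L$ consecutive times represent all residues modulo $L$. The function $\sum_i\lambda_i^{t-1}\delta\beta_i(0)$ thus changes sign within every such block in $\llbracket2,N-1\rrbracket$. For $N\ge2LJ+2$, it has at least $J$ zeros, contrary to Fact 2. Hence $\delta u=0$ on $\llbracket1-L,N-1\rrbracket$.

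*Step 2: $u$ vanishes at every second time over a long interval.* The initial states agree at $q$ and at all $d_j$, so they differ in the cycles. On one parity class of $\llbracket2,N-1\rrbracket$, the difference $\delta\varphi=\delta e$ therefore has fewer than $J$ zeros. At all other times of this class, $\delta u=0$ forces $u=0$.

Since $N$ is arbitrarily large, there are trajectories on which $u$ vanishes on one parity class over arbitrarily long intervals. Choose a time $t_0$ of the other parity well inside such an interval, and write $x_k=u(t_0+2k)$ and $e_k=e(t_0+2k)$. Applying (7) to both parities gives, for arbitrarily large $H$ and all $k\in\llbracket0,H\rrbracket$,
$$x_k=\Big[1+e_k-\sum_{j=1}^{P+2}a_jx_{k-j}\Big]_+,\qquad S_k\ge4+\frac{x_k}{2}. \tag{8}$$

*Step 3: the input $e_k$ is uniformly bounded.* This step is needed because the state domain is unbounded. The inequality in (8) gives $x_k\le2S_k$, and hence $S_{k-1}\le x_k+S_k\le3S_k$. Let $k_0=P+2$ and $C=2+2\sum_j3^ja_j$. The equation in (8) now gives
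$$e_{k_0}\le x_{k_0}+\sum_ja_jx_{k_0-j}\le CS_{k_0}.$$
It also gives $x_k\le1+e_k$. Therefore, whenever $k_0+l+P\le H$,
$$e_{k_0}\le C3^lS_{k_0+l}\le CP\,3^l\big(1+4^{-l}e_{k_0}\big).$$
Fix $l$ with $CP(3/4)^l\le1/2$. Then $e_{k_0}\le2CP3^l$, independently of the trajectory and of all large $H$.

Finally, shift the index $\lfloor H/2\rfloor$ to $0$ and let $H\to\infty$. The shifted $e_k$ tend to zero, and the shifted $x_k$ are bounded. A subsequence converges pointwise to a solution of (2) with all $S_k\ge4$. This contradicts Proposition 1, so $\{q\}$ is an observation set.

**The number of nodes.** Add $m-1$ isolated nodes with update $0$. Each of them must be observed. If the parity of $n$ requires it, add one node $o(t+1)=q(t)$, and observe $o$ instead of $q$ in Case 2. We obtain exactly $n$ nodes with
$$J=\Big\lfloor\frac{n-m-2P-3}{2}\Big\rfloor .$$
If $M$ is mortal, then $m^\star=m$. If $M$ is immortal, then $m^\star\ge J+m-1\ge(n+m)/2-P-3$. Fact 1 proves the theorem for any $c\ge P+3$. ∎

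### 4.2 Positive ReLU Networks with Two Negative Weights

A second negative weight allows one node to compute while another remains clipped. The guarantee of Theorem 1 then disappears.

**Theorem 3.** *There is a constant $c$ such that, for every fixed $n>c+4$, the properties $m^\star\le4$ and $m^\star\ge n-c$ are inseparable among the $n$-node networks in $\mathcal P_2$.*

*Proof.* Let $c=2P+2$, $J=n-c$, and $a_{P+2}=0$. Given $M$, consider the network
$$\begin{aligned}
d_0(t+1)&=[1-q(t)]_+, & d_j(t+1)&=d_{j-1}(t),\quad j\in\llbracket1,2P-2\rrbracket,\\
q(t+1)&=\sum_{j=1}^{P}a_jd_{2j-2}(t), & w(t+1)&=\sum_{j=1}^Pd_{2j-2}(t),\\
v(t+1)&=\Big[4-w(t)+\sum_{i=1}^Jz_i(t)\Big]_+, & z_i(t+1)&=\lambda_iz_i(t),\quad i\in\llbracket1,J\rrbracket.
\end{aligned}$$
For $k\ge1$, the values $x_k=d_0(2k)$ lie in $[0,1]$ and obey (2) wherever all terms are defined. For $k\ge P$, we have $w(2k+1)=x_{k-P+1}+\dots+x_k$.

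Suppose that $M$ is mortal, and observe $d_{2P-2}$, $q$, $w$, and $v$. These outputs give all initial values except those of the $z_i$. By Remark 2, $w(t)<4$ at $J$ different times $t\le2RJ+1$. At each of these times,
$$\sum_i\lambda_i^tz_i(0)=v(t+1)+w(t)-4 .$$
By Fact 2, these $J$ equations determine the $z_i(0)$. Hence $m^\star\le4$.

Suppose that $M$ is immortal. Take a solution with all $S_k\ge5$, and initialize the $d_j$, $q$, and $w$ according to the two-sided sequence $d_0(2k)=d_0(2k+1)=x_k$. Then $w(t)\ge5$ for all $t$. If one value $z_i(0)$ varies in $[0,1]$ and the others are zero, no node other than $z_i$ is affected. Every $z_i$ must be observed, so $m^\star\ge n-c$. Fact 1 completes the proof. ∎

### 4.3 General ReLU Networks

For real-valued states, we make the hard instances attain (1) exactly, with the same indegree at every node.

**Theorem 4.** *For every $K\ge2$, there is a constant $c_K$ such that, for every fixed $n>2c_K+1$, the properties*
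$$m^\star=\lceil n/2\rceil\qquad\text{and}\qquad m^\star\ge n-c_K$$
*are inseparable among the $n$-node networks in $\mathcal G_K$.*

*Proof.* Given $M$, let $a_{P+2}=0$. We first define an auxiliary network $\Gamma$ with $2P+1$ nodes, using the convention $r_P=w_{P+1}=0$:
$$\begin{aligned}
u(t+1)&=[1-a_1u(t)-r_2(t)]_+,\\
r_j(t+1)&=[a_ju(t)+r_{j+1}(t)]_+,\qquad j\in\llbracket2,P-1\rrbracket,\\
w_j(t+1)&=[u(t)+w_{j+1}(t)]_+,\qquad j\in\llbracket1,P\rrbracket,\\
g(t+1)&=[5-w_1(t)]_+,\qquad f(t+1)=[1-g(t)]_+ .
\end{aligned}$$
Start $\Gamma$ from a nonnegative state. For $t\ge P$, the sequence $u$ lies in $[0,1]$ and obeys (2), and $w_1(t)=\sum_{j=1}^Pu(t-j)$. If $M$ is mortal, Remark 2 gives a number $T$ such that every such trajectory has $f(t)=0$ for some $t\le T$. If $M$ is immortal, Proposition 1 gives a nonnegative trajectory with $f\equiv1$.

Each node of $\Gamma$ has one or two inputs. We can therefore write its updates as
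$$\gamma_i(t+1)=[b_i+A_i\gamma_{l(i)}(t)+B_i\gamma_{l'(i)}(t)]_+,\qquad A_i\ne0 .$$

For an affine form $F$ in the state, the *pair* $F$ consists of two nodes with updates $F^\pm(t+1)=[\pm F(t)]_+$. As in [2],
$$F(t)=F^+(t+1)-F^-(t+1). \tag{9}$$
The network $\Sigma$ consists of the pairs in Table 2. Here $k\in\llbracket1,K\rrbracket$, $j\in\llbracket1,J\rrbracket$, and $i$ ranges over the nodes of $\Gamma$.

**Table 2: The pairs of $\Sigma$**

| Pair | Affine form before padding | Observed | Unobserved |
|---|---|---|---|
| $E_k$ | $E_k^-+\sum_{s=1}^KE_s^-$ | $E_k^+$ | $E_k^-$ |
| $Y_i$ | $X^+_{l(i)}+V_i^-$ | $Y_i^-$ | $Y_i^+$ |
| $Z_i$ | $X^+_{l'(i)}+Z_i^-$ | $Z_i^+$ | $Z_i^-$ |
| $X_i$ | $b_i+A_iY_i^++B_iZ_i^+$ | $X_i^+$ | $X_i^-$ |
| $V_i$ | $X_i^-$ | $V_i^+$ | $V_i^-$ |
| $C_j$ | $X_f^+-C_j^+$ | $C_j^-$ | $C_j^+$ |

Pad every form that has fewer than $K$ inputs by adding distinct nodes $E_s^-$, each with coefficient $1$, until it has exactly $K$. If $n$ is odd, add one observed node with update $[\sum_sE_s^-]_+$. Choose $J$ so that there are $n$ nodes. Then $\Sigma\in\mathcal G_K$, exactly $\lceil n/2\rceil$ nodes are designated as observed, and $2J\ge n-c_K$ with $c_K=16P+2K+9$.

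**Case 1: $M$ is mortal.** First, the state at time $t+1$ and the outputs at time $t$ determine the state at time $t$. Indeed, (9) gives the values of all forms at time $t$. The forms $E_k$ determine the nodes $E_k^-$, since $I_K+\mathbf 1\mathbf 1^{\mathsf T}$ is invertible. The padding can then be subtracted. The forms $Y_i,Z_i,X_i,V_i,C_j$ determine $V_i^-,Z_i^-,Y_i^+,X_i^-,C_j^+$, respectively. It is therefore enough to recover the state at one time within a uniform horizon.

All nodes are nonnegative from time $1$ on. Hence $E_k^-$, $Y_i^-$, $Z_i^-$, and $V_i^-$ vanish from time $2$ on. For $t\ge3$, the outputs also give
$$X_i^-(t)=V_i^+(t+1),\qquad Y_i^+(t)=X^+_{l(i)}(t-1).$$
For $t\ge2$, the vector $X^+(t+2)$ is obtained from $X^+(t)$ by one step of $\Gamma$. Thus the output $X_f^+$ vanishes at some time $t_1\in\llbracket3,2T+3\rrbracket$. At that time, $C_j^+(t_1)=C_j^-(t_1+1)$ for every $j$. The entire state at time $t_1$ is now known. Together with (1), this proves $m^\star=\lceil n/2\rceil$.

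**Case 2: $M$ is immortal.** Let $\gamma$ be a nonnegative trajectory of $\Gamma$ with $f\equiv1$. Put
$$X_i^+(0)=\gamma_i(0),\qquad Y_i^+(0)=\gamma_{l(i)}(0),\qquad Z_i^+(0)=\gamma_{l'(i)}(0),$$
and set all other initial values to zero. The nodes $E_k^-$, $Z_i^-$, and $V_i^-$ remain zero, and $X^+(t)=\gamma(\lceil t/2\rceil)$. In particular, $X_f^+\equiv1$.

If $C_j^+(0)$ is changed to $\theta\in[0,1]$, then $C_j^+$ alternates between $\theta$ and $1-\theta$, and no other node is affected. Changing $C_j^-(0)$ also affects no other node, since no node reads it. All $2J$ of these nodes must be observed, so $m^\star\ge n-c_K$. Fact 1 completes the proof. ∎

By (1), selecting all nodes of a general network uses at most $2m^\star$ nodes. By Theorem 4 and Remark 1, for every $K\ge2$ and $\varepsilon>0$, no selection algorithm for $\mathcal G_K$ always uses at most $(2-\varepsilon)m^\star$ nodes.

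**Remark 3.** In Theorems 2–4, the observation sets have a uniform finite horizon, while the lower bounds on $m^\star$ come from initial states that are indistinguishable forever. The same is true of the proof of (1) in [2]. These three theorems therefore remain valid if the horizon may depend on the pair of initial states.

## 5 Conclusion

This paper determined how far two observability results of [2] can be extended by algorithms that inspect a given ReLU network with rational parameters.

For nonnegative states and biases and unrestricted indegree, the answer depends on the number of negative weights. With none, the rank test finds an optimal observation set. With one, the best computable guarantee is $(n+m^\star)/2$ up to an additive constant. With two, every algorithm selects all but a constant number of nodes on some networks for which four suffice.

For real-valued states and fixed indegree $K\ge2$, the bound $m^\star\ge n/2$ already yields the best approximation factor attainable by any algorithm.

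The constants in the impossibility results are very large, and we have not optimized them. The smallest number of nodes for which $m^\star$ is uncomputable remains open.
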